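# Halfspace Depth for Point Processes with Smooth Likelihood via Convex Hulls of Isometric Log-Ratio Contours

Claude

*Autonomous unpublished manuscript*

## Abstract

The ILR depth of Zhou, Ma and Wu ranks realizations of a homogeneous Poisson process by the density of the isometric log-ratio (ILR) transform of their inter-event times. We show that this density also determines Tukey's halfspace depth for inhomogeneous and history-dependent processes. Condition on $k$ events in the unit window, and assume that the log-density of the event times has Hessian bounded by $L\ge1$ and gradient bounded by $Lk$. Then the halfspace depth regions are the convex hulls of the upper level sets of the normalized ILR density, up to a factor $\exp(C(Lk)^{1/3})$ in the level. The constant $C$ is absolute, and the order $k^{1/3}$ is optimal. No independence, mixing or log-concavity is needed, and the conclusion holds for smooth positive Poisson, Markov interval, Hawkes and Cox models.

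For a Poisson process with positive $C^2$ intensity $\lambda$, we prove that a typical realization has depth $\exp(-(h(\lambda)+o(1))k)$. The exponent is given by a variational formula and is at most Euler's constant $\gamma$. It is also the sharp exponent of the sample size at which the sample halfspace depth becomes positive. There is a phase transition. If $\lambda$ is log-concave or nearly so, then $h(\lambda)=\gamma$ and time rescaling asymptotically reproduces the halfspace ranks. Under an explicit condition, met by moderately bimodal intensities, $h(\lambda)<\gamma$.

## 1 Introduction

This paper concerns the center-outward ordering of realizations of a temporal point process. For multivariate data the classical ordering is the halfspace depth of Tukey (1975); see Zuo and Serfling (2000) and Nagy, Schütt and Werner (2019). The halfspace depth of an observation is its smallest one-sided $p$-value over all linear statistics. Given the number $k$ of events, a realization is a vector of ordered times, so the definition applies. However, it involves a minimization over all directions in $\mathbb R^k$, and it is not apparent how the result depends on the model.

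The point process literature has used explicit substitutes. Liu and Wu (2017) took a Mahalanobis form, and Qi, Chen and Wu (2021) a Dirichlet form. Zhou, Ma and Wu (2022) used the density of the ILR transform (Egozcue et al., 2003) of the inter-event times. They computed this density for the homogeneous Poisson process. They considered the same approach difficult for general processes and used time rescaling instead, observing that a unique center and monotonicity can then be lost. They left other extensions as an open direction.

The high-dimensional estimates of halfspace depth closest to ours compare it with the Cramér transform $\Lambda^*$ of the law. The method goes back to Dyer, Füredi and McDiarmid (1992) for the cube. Brazitikos, Giannopoulos and Pafis (2022) developed it for convex bodies, and Brazitikos and Chasapis (2024) for log-concave laws. Pafis (2026) proved that, for the uniform law on a convex body in $\mathbb R^k$, the depth lies between $ck^{-1/2}e^{-\Lambda^*}$ and $e^{-\Lambda^*}$. His theorem covers the homogeneous Poisson process, whose event times are uniform on a simplex, with a smaller error than ours. Other point processes generally have neither independent coordinates nor a log-concave law. Already for an inhomogeneous Poisson process, $e^{-\Lambda^*}$ can exceed the depth by an exponential factor (Remark 2.1).

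We show that the right object for smooth models is the ILR density. The main results are as follows.

1. Under a smoothness condition on the likelihood, halfspace depth regions are convex hulls of ILR contours, with an error of optimal order in $k$ that is uniform over all realizations (Theorem 2.1 and Proposition 2.2).
2. This conclusion holds for Poisson, inhomogeneous Markov interval, Hawkes and Cox models with smooth positive ingredients (Proposition 2.3).
3. For Poisson processes with positive $C^2$ intensity, we find the exponential rate of the typical depth and the sharp threshold for the sample depth (Theorem 3.1 and Corollary 3.1).
4. For the same processes, we give explicit conditions under which the convex hull does, or does not, change the depth of a typical realization (Theorem 3.2).

The upper bound in Theorem 2.1 covers the domain by convex sets and linearizes on each. This idea comes from the theory of nonlinear large deviations (Chatterjee and Dembo, 2016; Cook and Dembo, 2020), and the bound on each piece is of the type studied by Csiszár (1984). The lower bound must hold for every halfspace, including those whose weights oscillate from one event to the next. This separates it from classical large deviation results for linear combinations of order statistics with a fixed weight function (Groeneboom, Oosterhoff and Ruymgaart, 1979). We obtain it by extracting a centrally symmetric component from the skewed law of the inter-event times.

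Section 2 gives the definitions and the main theorem. Section 3 contains the asymptotic theory, Section 4 an example, and Section 5 a summary. The longer proofs are in the appendices.

## 2 Depth Methods

### 2.1 Halfspace depth for point process

We normalize the time window to $[0,1]$, fix $k\ge1$ and write $n=k+1$. Let
$$\mathbb S_k=\{s\in\mathbb R^k:0\le s_1\le\dots\le s_k\le1\}.$$
The inter-event times (IETs) of $s$ are $u_i=s_i-s_{i-1}$, $1\le i\le n$, where $s_0=0$ and $s_n=1$. The correspondence between $s$ and $u$ is affine.

Let $N$ be the number of events and $P_k$ the law of the event times given $N=k$. We write the density of $P_k$ as $k!\,e^{W(s)}$, with $W$ continuous on $\mathbb S_k$. The homogeneous Poisson process has $W=0$.

**Definition 1.** The conditional halfspace depth of $s\in\mathbb S_k$ is
$$HD(s)=\inf\{P_k(H):H\subset\mathbb R^k\text{ is a closed halfspace containing }s\}.$$

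### 2.2 The ILR density and its convexification

Zhou, Ma and Wu (2022) show that, when $W=0$, the density of the ILR transform of $u$ is a constant multiple of $\prod_i u_i$. The Jacobian does not depend on the law, so in general this density is multiplied by $e^W$. Dividing by the maximum in the homogeneous case gives the following function.

**Definition 2.** The normalized ILR density and its convexification are
$$\rho(s)=e^{W(s)}\prod_{i=1}^n(nu_i),\qquad \widehat\rho(s)=\sup\{t\ge0:s\in\operatorname{conv}\{\rho\ge t\}\}.$$
The convexified ILR depth is $D_c(s)=1/\big(1-\log(\widehat\rho(s)/\max\rho)\big)$, with $D_c(s)=0$ when $\widehat\rho(s)=0$.

When $W=0$, the function $\rho$ is log-concave with maximum 1. Then $\widehat\rho=\rho$, and $D_c$ is exactly the ILR depth of Zhou, Ma and Wu.

**Proposition 2.1.** *For $t\ge0$ we have $\{\widehat\rho\ge t\}=\operatorname{conv}\{\rho\ge t\}$, and*
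$$\widehat\rho(s)=\inf_{H\ni s}\ \max_{H\cap\mathbb S_k}\rho,\tag{2.1}$$
*where $H$ ranges over closed halfspaces. The depth $D_c$ is continuous, vanishes on the boundary of $\mathbb S_k$, and is nonincreasing along rays from any deepest point. The deepest point is unique if and only if $\rho$ has a unique maximizer.*

*Proof.* The first identity follows from Carathéodory's theorem and compactness. If $s\in\operatorname{conv}\{\rho\ge t\}$, every halfspace containing $s$ meets $\{\rho\ge t\}$. Otherwise, strict separation gives a closed halfspace that contains $s$ and misses this set. This proves (2.1).

The function $\rho$ is continuous and vanishes on the boundary. Hence $\{\widehat\rho>t\}=\operatorname{conv}\{\rho>t\}$ is an open subset of the interior of $\mathbb S_k$, while $\{\widehat\rho\ge t\}$ is compact and convex. The remaining claims follow. ∎

### 2.3 The main theorem

We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

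**Definition 3.** For $L\ge1$, the law $P_k$ is *$L$-smooth* if $W\in C^2(\mathbb S_k)$, with $\|\nabla^2W\|\le L$ and $\|\nabla W\|\le Lk$ on $\mathbb S_k$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, let $P_k$ be $L$-smooth, and put $\Delta=C(Lk)^{1/3}$. Every closed halfspace $H$ meeting $\mathbb S_k$ satisfies*
$$e^{-\Delta}\max_{H\cap\mathbb S_k}\rho\ \le\ P_k(H)\ \le\ e^{\Delta}\max_{H\cap\mathbb S_k}\rho.\tag{2.2}$$
*Consequently,*
$$e^{-\Delta}\widehat\rho(s)\le HD(s)\le e^{\Delta}\widehat\rho(s)\qquad\text{for all }s\in\mathbb S_k,\tag{2.3}$$
*and, for all $t>0$,*
$$\operatorname{conv}\{\rho\ge te^{\Delta}\}\subset\{HD\ge t\}\subset\operatorname{conv}\{\rho\ge te^{-\Delta}\}.$$

Inequality (2.2) is proved in Appendices A and B. The other statements then follow from Proposition 2.1. To judge the size of the error, note that for a homogeneous Poisson realization $-\log\rho$ is of order $k$, with fluctuations of order $k^{1/2}$.

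The power $k^{1/3}$ cannot be reduced, even for a log-concave intensity (see Appendix C for the proof).

**Proposition 2.2.** *The Poisson process with intensity proportional to $e^{-t^2/2}$ has 1-smooth conditional laws. For every large $k$ there is an interior point $s$ with $HD(s)\le\exp(-k^{1/3}/20)\,\widehat\rho(s)$.*

**Remark 2.1.** One cannot replace $\widehat\rho$ in (2.3) by $e^{-\Lambda^*}$, where $\Lambda^*(s)=\sup_\theta\{\langle\theta,s\rangle-\log\mathbb Ee^{\langle\theta,S\rangle}\}$ and $S\sim P_k$.

Take a smooth positive Poisson intensity with normalized integral $F$, such that $G=-\log(1-F)$ is not convex. Then $P_k(S_1\ge x)=e^{-kG(x)}$. The Cramér transform $I$ of $S_1$ is convex and is at most $kG$ to the right of $\mathbb ES_1$, which tends to zero. Hence there are fixed $x\in(0,1)$ and $c>0$ such that $I(x)\le kG(x)-ck$ for large $k$. Since $I(x)=\min\{\Lambda^*(s):s_1=x\}$, a minimizer satisfies $HD(s)\le e^{-kG(x)}\le e^{-ck}e^{-\Lambda^*(s)}$.

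### 2.4 Common point process models

**Proposition 2.3.** *Inequalities (2.2) and (2.3) hold for all $k\ge1$ in the following models, with a constant $C'$ that does not depend on $k$.*

1. *A Poisson process with positive $C^2$ intensity, with $\Delta=C'k^{1/3}$.*
2. *An inhomogeneous Markov interval process (Kass and Ventura, 2001), with $\Delta=C'k^{1/3}$. Its conditional intensity is $\lambda_1(t)\lambda_2(t-s_*(t))$, where $s_*(t)$ is the last event before $t$ (or 0), and $\lambda_1,\lambda_2$ are positive and $C^2$ on $[0,1]$.*
3. *A Hawkes process with conditional intensity $a\mu(t)+\sum_{s_j<t}\psi(t-s_j)$, with $\Delta=C'(k\log(2k))^{1/3}$. Here $\mu,\psi$ are positive and $C^2$ on $[0,1]$, and $C'$ is uniform in $a\ge1$.*
4. *A Cox process directed by $a\lambda(t)$, with $\Delta=C'k^{1/3}$. Here $a>0$ and the probability density $\lambda$ are random, and $\|\log\lambda\|_{C^2}$ has a deterministic bound.*

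The proof is in Appendix D. In cases 1, 3 and 4 the constant does not grow with the overall rate, so these bounds apply when a large value of $k$ is typical.

### 2.5 Relation to time rescaling

Let $\lambda_s(t)$ be the left-continuous conditional intensity along the realization $s$, and let $\Lambda_s(t)=\int_0^t\lambda_s$. The time-rescaled depth of Zhou, Ma and Wu is $1/(1-\log\rho_{TR})$, where
$$\rho_{TR}(s)=\prod_{i=1}^n\frac{n(\Lambda_s(s_i)-\Lambda_s(s_{i-1}))}{\Lambda_s(1)}.$$

Suppose that $\log\lambda_s$ is $B$-Lipschitz between consecutive events. The $i$th increment of $\Lambda_s$ is then within a factor $e^{Bu_i}$ of $\lambda_s(s_i)u_i$. The likelihood of $s$ is $e^{-\Lambda_s(1)}\prod_{i\le k}\lambda_s(s_i)$. Therefore
$$\rho(s)=e^{\vartheta(s)}\,\rho_{TR}(s)\,\frac{\Lambda_s(1)^{k+1}e^{-\Lambda_s(1)}}{k!\,\lambda_s(1)\,\mathbb P(N=k)},\qquad|\vartheta(s)|\le B.\tag{2.4}$$

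For history-dependent processes, the last factor in (2.4) is the correction that time rescaling omits. For a Poisson process with positive $C^2$ intensity, it is a constant that does not depend on $s$ or $k$. In that case Theorem 2.1 says that *halfspace depth regions are convex hulls of time-rescaled ILR regions*, up to a factor $e^{O(k^{1/3})}$ in the level.

The next criterion shows when the convex hull has no effect. It does not require the process to be Poisson.

**Proposition 2.4.** *Suppose that $W\in C^2(\mathbb S_k)$ and $\nabla^2W\le\kappa I$, with $\kappa\ge0$. If $\kappa k\sum_iu_i^2\le1$, then $\widehat\rho(s)=\rho(s)$.*

*Proof.* Both functions vanish on the boundary, so let $s$ be interior. Let $s+\delta$ be another interior point, with IETs $u_i(1+\xi_i)$. Since $\sum_iu_i\xi_i=0$, every $|\delta_m|$ is at most $\sum_iu_i(\xi_i)_-$. Hence $\|\delta\|^2\le k\sum_iu_i^2\sum_i(\xi_i)_-^2$. Using $\log(1+x)-x\le-x_-^2/2$, we obtain
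$$\log\rho(s+\delta)-\log\rho(s)-\langle\nabla\log\rho(s),\delta\rangle\le-\tfrac12\sum_i(\xi_i)_-^2+\tfrac\kappa2\|\delta\|^2\le0.$$
Thus $\rho\le\rho(s)$ on some closed halfspace through $s$, and (2.1) applies. ∎

## 3 Asymptotic Theory

In this section the process is Poisson, with positive $C^2$ intensity $\lambda$. We normalize $\int_0^1\lambda=1$, which does not affect $P_k$. Let $S\sim P_k$ and $k\to\infty$.

Let $Q$ be the quantile function of $\lambda$. On $\Omega=(0,1]\times(0,\infty)$, put
$$\nu(dt,dx)=e^{-x}\,dt\,dx,\qquad y(t,x)=\frac{x}{\lambda(Q(t))}.$$
Here $t$ represents the relative index of an IET, $x$ its rescaled length, and $y/n$ its actual length.

A *step function* is a function that is constant on each cell of a finite rectangular grid of $\Omega$. For a positive step function $r$, define
$$y_r=\frac{ry}{\int ry\,d\nu},\qquad Q_r(t)=\int_{(0,t]\times(0,\infty)}y_r\,d\nu,$$
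$$M(r)=-\int\log y_r\,d\nu-\int_0^1\log\lambda(Q_r(t))\,dt.$$
The value $M(r)$ is unchanged when $r$ is multiplied by a positive constant. Also $M(1)=-\int_0^\infty e^{-x}\log x\,dx=\gamma$. Finally, set
$$h(\lambda)=\inf\Big\{\max_{j\le J}M(r_j):J\ge1,\ r_j\text{ positive step functions},\ \sum_{j\le J}r_j=1\Big\}.\tag{3.1}$$

**Theorem 3.1.** *For every positive $C^2$ intensity, $0<h(\lambda)\le\gamma$, and*
$$-\frac1k\log HD(S)\longrightarrow h(\lambda)\qquad\text{in probability}.$$

The proof is in Appendix E. The theorem determines how much data the sample halfspace depth needs. That depth is positive exactly on the convex hull of the sample.

**Corollary 3.1.** *Under the same assumptions, let $S,S^{(1)},\dots,S^{(m)}$ be independent with law $P_k$, and fix $\varepsilon>0$. The probability that $S\in\operatorname{conv}\{S^{(1)},\dots,S^{(m)}\}$ tends to 0 if $m\le e^{(h(\lambda)-\varepsilon)k}$, and to 1 if $m\ge e^{(h(\lambda)+\varepsilon)k}$.*

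*Proof.* If $s$ is in the convex hull, every halfspace containing $s$ contains a sample point. This has probability at most $m\,HD(s)$.

Conversely, Hayakawa, Lyons and Oberhauser (2023) proved that there is a sample size $m_0\le(3k+1)/HD(s)$ for which the convex hull contains $s$ with probability at least $1/2$. Dividing the sample into groups of size $m_0$ bounds the probability of failure by $2^{-\lfloor m/m_0\rfloor}$. Now condition on $S$ and apply Theorem 3.1. ∎

The next theorem, proved in Appendix F, describes the two regimes.

**Theorem 3.2.** *Let $\lambda$ be a positive $C^2$ probability density on $[0,1]$.*

*(i) Suppose that*
$$2\,\sup_t(\log\lambda)''(t)\int_0^1\frac{dt}{\lambda(t)}<1,\tag{3.2}$$
*as is the case for every log-concave $\lambda$. Then $h(\lambda)=\gamma$, and*
$$\log HD(S)=\log\rho_{TR}(S)+O_P(k^{1/3}).$$
*The halfspace depth and the time-rescaled ILR depth order two independent draws from $P_k$ in the same way with probability tending to 1.*

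*(ii) Suppose that some $\eta\in C^1[0,1]$ with $\eta(0)=\eta(1)=0$ satisfies*
$$\int_0^1(\log\lambda)''\eta^2\lambda>\frac12\int_0^1(\eta')^2\lambda+\frac12\Big(\int_0^1\eta'\lambda\Big)^2.\tag{3.3}$$
*Then $h(\lambda)<\gamma$. In particular, for some $c>0$ we have $HD(S)\ge e^{ck}\rho_{TR}(S)$ with probability tending to 1.*

**Remark 3.1.** For constant $\lambda$, the probability in Corollary 3.1 is the expected relative volume of a random polytope in a simplex. The threshold is then $e^{\gamma k}$. Frieze, Pegden and Tkocz (2020) proved the lower bound in this case and conjectured that it is sharp. This special case can also be approached through the inequality of Pafis (2026). Corollary 3.1 treats all smooth positive intensities, and Theorem 3.2 shows that the constant can change.

## 4 An Illustration

Consider $\lambda(t)=1+\beta\cos2\pi t$ with $0\le\beta<1$. The simulations of Zhou, Ma and Wu use the limiting shape $\beta=1$. Put $w=\sqrt{1-\beta^2}$.

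**Weak modulation.** We have $(\log\lambda)''\le4\pi^2\beta/(1-\beta)$ and $\int1/\lambda=1/w$. Hence (3.2) holds for $\beta\le1/100$, although $\lambda$ is not log-concave for any $\beta>0$.

**Moderate modulation.** Take $\eta=1/\lambda-1/(1+\beta)$, for which $\int\eta'\lambda=0$. Integration by parts gives
$$\int(\log\lambda)''\eta^2\lambda=\int(\eta')^2\lambda-\int\frac{((\lambda\eta)')^2}{\lambda}.$$
The left side of (3.3) minus its right side is therefore
$$\frac12\int\frac{(\lambda')^2}{\lambda^3}-\frac1{(1+\beta)^2}\int\frac{(\lambda')^2}{\lambda}=4\pi^2\beta^2\Big(\frac1{4w^3}-\frac1{(1+\beta)^2(1+w)}\Big).$$
This is positive when $(1+\beta)^2(1+w)/w^3>4$. The latter expression increases with $\beta$ and exceeds $4.1$ at $\beta=1/3$.

Thus $h(\lambda)=\gamma$ for $0\le\beta\le1/100$, while $h(\lambda)<\gamma$ for $1/3\le\beta<1$. In particular, the depth exponent is not an analytic function of $\beta$ on $(0,1)$.

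## 5 Summary and Future Work

For point processes with a smooth conditional likelihood, the ILR density approximates the probability of every halfspace, and the convex hulls of its contours approximate Tukey's depth regions. The error on the logarithmic scale has optimal order in $k$. This gives an extension of the ILR depth to history-dependent models, and (2.4) shows how it differs from time rescaling. For smooth Poisson processes, it also yields the exact depth exponent and a phase transition.

Several questions remain open. We have not optimized the absolute constant, so the bounds are informative mainly for large $k$. Intensities that vanish, as they do during an absolute refractory period, are not covered. Formula (3.1) is proved only for Poisson processes. Finally, conditions (3.2) and (3.3) leave a gap, and we have not determined how the two rankings are correlated when $h(\lambda)<\gamma$.

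## A Proof of the upper bound in Theorem 2.1

Let $g(x)=e^{-1-x}\mathbf 1\{x\ge-1\}$. This is a log-concave probability density with mean 0 and variance 1, and $g\le1$. Put $c_n=n!\,e^n/n^n$, so that $1\le c_n\le e\sqrt n$.

Fix an interior point $s$ and an index $j\le n$. Let $\xi_i$, $i\ne j$, be independent with density $g$, and define
$$\xi_j=-\frac1{u_j}\sum_{i\ne j}u_i\xi_i,\qquad\delta_m=\sum_{i\le m}u_i\xi_i\quad(1\le m\le k).$$
Then $s+\delta$ has IETs $u_i(1+\xi_i)$, and it belongs to $\mathbb S_k$ when $\xi_j\ge-1$. Set
$$Z=\langle\nabla\log\rho(s),\delta\rangle=\sum_{i=1}^n\xi_i+\langle\nabla W(s),\delta\rangle,$$
$$R=W(s+\delta)-W(s)-\langle\nabla W(s),\delta\rangle.$$

**Lemma A.1.** *For any $W\in C^1(\mathbb S_k)$, normalized or not, and any Borel set $A$,*
$$k!\int_{A\cap\mathbb S_k}e^W=\frac{c_n\,\rho(s)}{nu_j}\,\mathbb E\big[\mathbf 1_A(s+\delta)\,e^{Z+R}\,g(\xi_j)\big],\tag{A.1}$$
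*where the integrand is zero if $\xi_j<-1$.*

*Proof.* Lebesgue measure on $\mathbb S_k$ is Lebesgue measure in any $k$ of the IETs. It therefore equals $\prod_{i\ne j}u_i\,d\xi_i$. The indicator of $\mathbb S_k$ is $\prod_{i=1}^ng(\xi_i)e^{1+\xi_i}$. Finally, $k!\,e^n\prod_{i\ne j}u_i=c_n(nu_j)^{-1}\prod_{i=1}^n(nu_i)$. ∎

We first consider an affine function $\ell$ in place of $W$. Let $A\subset\mathbb S_k$ be compact and convex with positive volume, and let $s$ maximize $e^\ell\prod_i(nu_i)$ over $A$. Then $s$ is interior to $\mathbb S_k$. First-order optimality gives $Z\le0$ whenever $s+\delta\in A$, and $R=0$. Choosing $j$ with $nu_j\ge1$ in (A.1), we obtain
$$k!\int_Ae^\ell\le e\sqrt n\,\max_A\Big(e^\ell\prod_i(nu_i)\Big).\tag{A.2}$$

Now let $P_k$ be $L$-smooth and put $d=(Lk)^{1/3}$. For any probability measure on the line, the monotone functions with values in $[0,1]$ can be covered by $\exp(K/\varepsilon)$ brackets of $L^2$-size $\varepsilon$, where $K$ is absolute (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to the uniform measure on $\{1,\dots,k\}$, with $\varepsilon=1/d$. It covers $\mathbb S_k$ by at most $e^{Kd}$ closed boxes of Euclidean diameter at most $\sqrt k/d$.

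Let $A$ be the intersection of one box with $H\cap\mathbb S_k$. We may ignore pieces of zero volume. Let $\ell$ be the tangent to $W$ at a point of $A$. On $A$ we have $|W-\ell|\le Lk/(2d^2)=d/2$, so (A.2) gives $P_k(A)\le e\sqrt n\,e^d\max_A\rho$. Summing over the boxes,
$$P_k(H)\le e\sqrt n\,e^{(K+1)d}\max_{H\cap\mathbb S_k}\rho.$$
Since $\log n=O(d)$, this is the upper bound in (2.2). ∎

## B Proof of the lower bound in Theorem 2.1

We use twice the fact that linear images of log-concave measures are log-concave (Prékopa, 1973).

**Lemma B.1.** *There are absolute constants $\varepsilon_0,c_0\in(0,1)$ with the following property. Let $\xi$ be a centered log-concave random vector, let $X\in\mathbb R^3$ be a linear image of $\xi$, and let $G$ be a closed convex set with $\mathbb P(\xi\notin G)\le\varepsilon_0$. There is an ellipsoid $\mathcal E$ centered at 0, possibly of lower dimension, such that*
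$$\mathbb P(\xi\in G,\ X\in\cdot\,)\ge c_0\operatorname{Unif}_{\mathcal E}(\cdot).$$
*On $\mathcal E$, each coordinate is bounded in absolute value by the standard deviation of the corresponding coordinate of $X$.*

*Proof.* The case $X=0$ is trivial. Otherwise, work in the span of the support of $X$, in linear coordinates that make its covariance the identity. The dimension is at most 3. The density $p$ of $X$ is then at least an absolute constant $c_1>0$ on the centered ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

The measure $\mathbb P(\xi\in G,X\in\cdot)$ has a log-concave density $\tilde p\le p$, with $\int(p-\tilde p)\le\varepsilon_0$. The convex set $\{\tilde p\ge c_1/2\}$ therefore misses a volume of at most $2\varepsilon_0/c_1$ in that ball. If it missed a point of the ball of radius $1/18$, separation would show that it misses a cap whose volume is bounded below by an absolute constant. This is impossible for small $\varepsilon_0$. Take $\mathcal E$ to be the ball of radius $1/18$, expressed in the original coordinates. ∎

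**Lemma B.2.** *Let $K=-K$ be a convex body in a Euclidean space, and let $\ell$ be linear with $|\ell|\le b$ on $K$. For $a>0$, the set $K\cap\{|\ell|\le a\}$ has at least a fraction $\min(1,a/b)$ of the volume of $K$.*

*Proof.* If $\ell\ne0$, its density under the uniform law on $K$ is even and log-concave. It is therefore nonincreasing on $[0,b]$. ∎

It suffices to show that $P_k(H)\ge e^{-Cd}\rho(s)$ whenever $s$ is interior and $H=\{x:\langle\theta,x-s\rangle\ge0\}$. Indeed, every halfspace containing $s$ contains one of this form. We use (A.1), with $u_j$ the largest IET and $d=(Lk)^{1/3}$.

**Step 1: blocks.** Go through the indices $i\ne j$ in increasing order, and close a block as soon as the sum of its $u_i$ exceeds $1/d$. The last block may be incomplete. There are at most $d+1$ blocks. Their masses $m_b$, the sums of their $u_i$, satisfy $\sum_bm_b\le1$. Each block has mass at most $1/d$ after its last index is removed.

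The three quantities
$$Y=\sum_{i\ne j}u_i\xi_i,\qquad Z,\qquad V=\langle\theta,\delta\rangle$$
are linear in $(\xi_i)_{i\ne j}$. Write $(Y,Z,V)=\sum_bX_b$, where $X_b=(Y_b,Z_b,V_b)$ collects the terms from block $b$.

Put $a_0=\varepsilon_0^{-1/2}$. Consider the partial sums of $u_i\xi_i$ that start at the beginning of block $b$ and stop before its last index. Let $G_b$ be the event that all of them have absolute value at most $a_0/d$. This event is closed and convex in the variables of the block. Kolmogorov's maximal inequality gives $\mathbb P(G_b^c)\le\varepsilon_0$.

Lemma B.1 and the independence of the blocks now yield
$$\mathbb P\Big(\bigcap_bG_b,\ (X_b)_b\in\cdot\Big)\ge c_0^{\,d+1}\,\mathsf U(\cdot).\tag{B.1}$$
Here $\mathsf U$ is uniform on a product of centered ellipsoids, which is a symmetric convex body in its linear span.

On this body, $|Y_b|\le m_b$. The coefficient of $\xi_i$ in $Z$ is
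$$1-\frac{u_i}{u_j}+u_i\Big(\sum_{m\ge i}\partial_mW(s)-\sum_{m\ge j}\partial_mW(s)\Big).$$
Its absolute value is at most $1+u_iLk^{3/2}$. Hence $|Z|\le2Lk^2$ on the same body.

**Step 2: constraints under $\mathsf U$.** We impose the following constraints in order. The first three preserve symmetry and convexity, so Lemma B.2 applies to each.

1. Require $|Y_1+\dots+Y_b|\le1/d$, successively for each $b$. Given the previous constraint, this sum has absolute value at most $1/d+m_b$. The fraction retained is at least $(1+dm_b)^{-1}\ge e^{-dm_b}$. All these constraints together retain at least $e^{-d}$.
2. Require $|Y|\le u_j/2$. Since $|Y|\le1/d\le1$ and $u_j\ge1/n$, this retains at least $1/(2n)$.
3. Require $|Z|\le1$. This retains at least $1/(2Lk^2)$.
4. Require $V\ge0$. By symmetry, this retains at least $1/2$.

Let $E$ be the event that all these constraints and all the $G_b$ hold. By (B.1),
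$$\mathbb P(E)\ge\frac{c_0^{\,d+1}e^{-d}}{8nLk^2}.$$

**Step 3: conclusion.** On $E$ we have $s+\delta\in H$ and $Z\ge-1$. Also $|\xi_j|=|Y|/u_j\le1/2$, so $g(\xi_j)\ge e^{-3/2}$. Moreover,
$$|\delta_m|=\Big|\sum_{i\le m,\ i\ne j}u_i\xi_i-Y\mathbf 1\{m\ge j\}\Big|\le\frac{a_0+2}{d}.$$
Hence $R\ge-L\|\delta\|^2/2\ge-(a_0+2)^2d/2$.

Substitute these bounds in (A.1), and use $c_n/(nu_j)\ge1/n$ and $\log(nLk)=O(d)$. This gives $P_k(H)\ge e^{-Cd}\rho(s)$ with an absolute constant $C$. ∎

## C Proof of Proposition 2.2

Here $W(s)=-\|s\|^2/2+\text{constant}$. Thus $P_k$ is 1-smooth, $\widehat\rho=\rho$ by Proposition 2.4, and $R=-\|\delta\|^2/2$.

Put $J=\lfloor k^{1/3}/10\rfloor$, $q=\lfloor k/J\rfloor$ and $i_l=(l-1)q+1$ for $1\le l\le J$. Choose $u_{i_l}=1/(2J)$, and let the other IETs be equal with sum $1/2$. Then $nu_n\ge1/2$. Apply (A.1) with $j=n$ to a halfspace through $s$ on which $Z\le0$. We obtain
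$$HD(s)\le2e\sqrt n\,\rho(s)\,\mathbb Ee^{-\|\delta\|^2/2}.$$

Let $\bar\delta_l$ be the average of $\delta_{i_l},\dots,\delta_{lq}$, so that $\|\delta\|^2\ge q\sum_l\bar\delta_l^2$. The difference $\bar\delta_l-\xi_{i_l}/(2J)$ does not involve $\xi_{i_l},\xi_{i_{l+1}},\dots,\xi_{i_J}$. Integrate the variables $\xi_{i_J},\dots,\xi_{i_1}$ in that order. Since $g\le1$ and $q\ge k/(2J)$, each integration contributes at most
$$2J\sqrt{2\pi/q}\le4\sqrt{\pi J^3/k}<e^{-1}.$$
Thus $HD(s)\le2e\sqrt n\,e^{-J}\rho(s)$, which proves the claim for large $k$. ∎

## D Proof of Proposition 2.3

In the first three models, $W(s)=\sum_{i\le k}\log\lambda_s(s_i)-\Lambda_s(1)+\text{constant}$. Constants in this appendix may depend on the functions that define the model.

**Poisson and Markov interval processes.** The function $W$ is a sum of functions of the pairs $(s_{i-1},s_i)$, with uniformly bounded first and second derivatives. Its partial derivatives are bounded, and its Hessian is tridiagonal with bounded entries. Theorem 2.1 applies with $L=O(1)$.

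**Hawkes processes.** Write $\lambda_s(s_i)=\sum_{j=0}^{i-1}w_{ij}$, where $w_{i0}=a\mu(s_i)$ and $w_{ij}=\psi(s_i-s_j)$ for $j\ge1$. Put $p_{ij}=w_{ij}/\lambda_s(s_i)$. By positivity, $p_{ij}\le C/i$ for $j\ge1$, uniformly in $a\ge1$.

Differentiate in a direction $z\in\mathbb R^k$, with $z_0=0$. The first two derivatives of $w_{ij}$ are bounded by $Cw_{ij}|z_i-z_j|$ and $Cw_{ij}(z_i-z_j)^2$. Jensen's inequality gives
$$\big|\partial_z^2\log\lambda_s(s_i)\big|\le C\sum_{j=0}^{i-1}p_{ij}(z_i-z_j)^2\le C\Big(z_i^2+\frac1i\sum_{j<i}z_j^2\Big).$$
The sum over $i$ is at most $C\log(2k)\|z\|^2$. The same bounds show that each partial derivative of $\sum_i\log\lambda_s(s_i)$ is $O(\log(2k))$.

Finally, $\Lambda_s(1)=a\int_0^1\mu+\sum_j\int_0^{1-s_j}\psi$ has bounded partial derivatives and a bounded diagonal Hessian. Theorem 2.1 applies with $L=O(\log(2k))$.

**Cox processes.** Given $N=k$, the law is a mixture of Poisson conditional laws with $W_\lambda(s)=\sum_i\log\lambda(s_i)$. Each of them satisfies (2.2) with a common $\Delta=O(k^{1/3})$.

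A bounded subset of $C^2[0,1]$ contains an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-1/2})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\varepsilon=k^{-2/3}$, and replace each $\log\lambda$ by a nearest element of the net. This changes $P_k$ and $\rho$ by a factor of at most $e^{k^{1/3}}$. It leaves a mixture of $J\le e^{Ck^{1/3}}$ components, with weights $p_l$ and ILR densities $\rho_l$. With maxima taken over $H\cap\mathbb S_k$,
$$\max\sum_lp_l\rho_l\le\sum_lp_l\max\rho_l\le J\max\sum_lp_l\rho_l.$$
Summing (2.2) over the components therefore proves (2.2) for the Cox process. Inequality (2.3) follows from (2.1). ∎

## E Proof of Theorem 3.1

By Proposition 2.3, it suffices to prove the limit for $\widehat\rho(S)$.

Write $S_i=Q\big((E_1+\dots+E_i)/(E_1+\dots+E_n)\big)$, with independent standard exponential variables $E_i$. Uniformly in $i$, the IETs of $S$ satisfy
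$$nu_i=(1+o_P(1))\,y(i/n,E_i).\tag{E.1}$$

Fix a grid whose time intervals are open on the left, closed on the right, and of length at most $\tau$. Say that index $i$ belongs to the cell $c$ if $(i/n,E_i)\in c$. Let $n_c$ be the number of such indices, and put $U_c=\sum_{i\in c}u_i$. The law of large numbers gives, in probability,
$$\frac{n_c}n\to\nu(c),\qquad U_c\to w_c:=\int_cy\,d\nu,\qquad\frac1n\sum_i\log(nu_i)\to\int\log y\,d\nu.$$
We work on the event that every cell is occupied, whose probability tends to 1.

For an interior point $s'$ with IETs $v_i$, put $V_c=\sum_{i\in c}v_i$. Associate with $s'$ the step function $r$ that equals $V_c/U_c$ on $c$. All error terms below are uniform in $s'$.

Since $w_c/U_c\to1$, we have $\int ry\,d\nu=1+o_P(1)$, and $s'_{\lfloor nt\rfloor}=Q_r(t)+o_P(1)$ at each grid time $t$. Both $t\mapsto s'_{\lfloor nt\rfloor}$ and $Q_r$ are nondecreasing with values in $[0,1]$. Their $L^1$ distance is therefore at most $\tau+o_P(1)$. As $\log\lambda$ is Lipschitz,
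$$\Big|\frac{W(s')}n-\int_0^1\log\lambda(Q_r(t))\,dt\Big|\le C\tau+o_P(1).\tag{E.2}$$

**Upper bound on the exponent.** Take $r_1,\dots,r_J$ as in (3.1), and a common grid with $\tau$ small. Put
$$t_j=\sum_ir_j(i/n,E_i)u_i,$$
and let $s^{(j)}$ have IETs $r_j(i/n,E_i)u_i/t_j$. Then $\sum_jt_j=1$, $S=\sum_jt_js^{(j)}$ and $t_j\to\int r_jy\,d\nu$. The step function associated with $s^{(j)}$ is $r_j/t_j$. By (E.2),
$$-\frac1n\log\widehat\rho(S)\le\max_j\Big(-\frac1n\log\rho(s^{(j)})\Big)\le\max_jM(r_j)+C\tau+o_P(1).$$
The deterministic part of the right side can be made arbitrarily close to $h(\lambda)$.

**Lower bound on the exponent.** By Proposition 2.1, $S$ is a finite convex combination $\sum_jt_js^{(j)}$ with $t_j>0$ and $\rho(s^{(j)})\ge\widehat\rho(S)>0$. The associated step functions satisfy $\sum_jt_jr^{(j)}=1$. By (3.1) and scale invariance, one of them satisfies $M(r)\ge h(\lambda)$. Let $s'$ be the corresponding point, and put $X=-\sum_c\nu(c)\log V_c$. Every term of this sum is nonnegative.

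Jensen's inequality within each cell gives
$$-\frac1n\sum_i\log(nv_i)\ge(1-o_P(1))X+\sum_c\nu(c)\log\nu(c)-o_P(1).$$
On the other hand,
$$-\int\log y_r\,d\nu=X+\sum_c\nu(c)\log w_c-\int\log y\,d\nu+o_P(1).$$
In particular, $X=M(r)+O_P(1)$. Combining these relations with (E.2), we obtain
$$-\frac1n\log\widehat\rho(S)\ge-\frac1n\log\rho(s')\ge(1-o_P(1))M(r)-\varepsilon-C\tau-o_P(1),$$
where
$$\varepsilon=\sum_c\nu(c)\log\frac{w_c}{\nu(c)}-\int\log y\,d\nu\ge0.$$

Choose increasingly fine grids with $\tau\to0$, such that the cell averages of $y$ converge to $y$ in $L^1(\nu)$. For each $a>0$, the function $\log(a+\cdot)$ is Lipschitz on $[0,\infty)$. Hence $\limsup\varepsilon\le\int\log(1+a/y)\,d\nu$, which tends to zero with $a$. Since $M(r)\ge h(\lambda)$, the lower bound follows.

**Bounds on $h(\lambda)$.** Taking $J=1$ gives $h(\lambda)\le\gamma$.

For positivity, note that $z_r=y_r\,\lambda(Q_r(t))$ satisfies $\int z_r\,d\nu=\int\lambda(Q_r)\,dQ_r=1$. Thus $M(r)=-\int\log z_r\,d\nu$ is a Kullback–Leibler divergence. Let $A=\{(t,x):x\le a\}$. In any decomposition in (3.1), $y$ is a convex combination of the $y_{r_j}$. So some $j$ satisfies
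$$\int_Az_{r_j}\,d\nu\le(\max\lambda)\int_Ay\,d\nu\le Ca^2.$$
For a fixed small $a$, Pinsker's inequality gives $M(r_j)\ge2(1-e^{-a}-Ca^2)^2>0$. This bound does not depend on the decomposition. ∎

## F Proof of Theorem 3.2

With the representation in Appendix E,
$$-\log\rho_{TR}(S)=\sum_{i=1}^n(E_i-1-\log E_i)+O_P(1).$$
This gives the classical limit (Darling, 1953)
$$\frac{-\log\rho_{TR}(S)-\gamma k}{\sqrt k}\ \Longrightarrow\ \mathcal N\Big(0,\frac{\pi^2}6-1\Big).\tag{F.1}$$

**Part (i).** Put $\kappa=\max\{0,\sup(\log\lambda)''\}$, so that $\nabla^2W\le\kappa I$. By (E.1),
$$k\sum_iu_i^2\to\int y^2\,d\nu=2\int_0^1\frac{dt}{\lambda(t)}$$
in probability. Condition (3.2) and Proposition 2.4 show that $\widehat\rho(S)=\rho(S)$ with probability tending to 1.

Equations (2.3) and (2.4) now give the stated approximation, and (F.1) gives $h(\lambda)=\gamma$. For two independent realizations, the difference of their values of $\log\rho_{TR}$, divided by $\sqrt k$, has a continuous limit law. An error of order $k^{1/3}$ therefore changes its sign with probability tending to zero.

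**Part (ii).** For $\varphi\in L^2(\nu)$, define
$$d_\varphi(t)=\int_{(0,t]\times(0,\infty)}\varphi y\,d\nu,$$
$$\ell(\varphi)=-\int\varphi\,d\nu-\int_0^1(\log\lambda)'(Q(t))\,d_\varphi(t)\,dt,$$
$$q(\varphi)=\int\varphi^2\,d\nu-\int_0^1(\log\lambda)''(Q(t))\,d_\varphi(t)^2\,dt.$$
Since $y\in L^2(\nu)$, the functionals $d_\varphi(1)$, $\ell(\varphi)$ and $q(\varphi)$ are continuous on $L^2(\nu)$. If $\varphi$ is a step function with $d_\varphi(1)=0$, then $Q_{1+\varepsilon\varphi}=Q+\varepsilon d_\varphi$. Taylor's formula gives
$$M(1+\varepsilon\varphi)=\gamma+\varepsilon\ell(\varphi)+\tfrac12\varepsilon^2q(\varphi)+o(\varepsilon^2).\tag{F.2}$$

Let $\eta$ satisfy (3.3), put $b=\int\eta'\lambda$, and choose
$$\varphi(t,x)=\frac x2\,\eta'(Q(t))+b\Big(1-\frac x2\Big).$$
The first two moments of the standard exponential law are 1 and 2. It follows that $d_\varphi(t)=\eta(Q(t))$ and $\int\varphi\,d\nu=b$. Thus $d_\varphi(1)=0$ and $\ell(\varphi)=-b-\int\lambda'\eta=0$. Furthermore,
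$$q(\varphi)=\frac12\int(\eta')^2\lambda+\frac{b^2}2-\int(\log\lambda)''\eta^2\lambda<0.$$

The step functions form a dense linear subspace of $L^2(\nu)$. Its intersection with a closed subspace of finite codimension is dense in that subspace. We may therefore replace $\varphi$ by a step function that still satisfies $d_\varphi(1)=\ell(\varphi)=0$ and $q(\varphi)<0$.

For small $\varepsilon>0$, the functions $r_\pm=(1\pm\varepsilon\varphi)/2$ are positive and sum to 1. By (F.2), both satisfy $M(r_\pm)<\gamma$. Hence $h(\lambda)<\gamma$. The last assertion follows from Theorem 3.1 and (F.1). ∎
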